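# Control Amplitude for Local Hyperexponential Stabilization of Nonholonomic Systems: The Dimension Exponent 9/16

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the inputs of an $n$-dimensional driftless system with degree of nonholonomy $\nu$ must be to stabilize it at a hyperexponential rate $\lambda$. Each input is bounded separately, the sampling period is at most $1/\lambda$, and a frame of Lie brackets is normalized at the origin. On every sufficiently small ball of radius $r$, a continuous time-periodic feedback of amplitude $C_\nu\lambda n^{9/16}r^{1/\nu}$ suffices. For each $\nu\ge5$, there are polynomial systems of arbitrarily large dimension for which every such controller needs amplitude $c_\nu\lambda n^{9/16-3/\nu}r^{1/\nu}$. Thus $9/16$ is the smallest exponent that is valid for all $\nu$. The known design with one dither signal per bracket can require an amplitude of order $n^{1-2/\nu}$.

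## I. Introduction

This paper concerns the size of the controls needed for fast stabilization of the system

$$\dot x=\sum_{k=1}^m u_kf_k(x),\qquad x\in D\subset\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$

with $m<n$ and $C^\infty$ vector fields on an open neighborhood $D$ of the origin.

Extending [2], [3], Grushkovskaya, Hraničková, and Zuyev [1] constructed an oscillating feedback for (1) modeled on the comparison equation

$$\dot v=-\lambda v\Big|\ln\frac vr\Big|^\alpha,\qquad 0\le v<r,\quad \alpha\in(0,1]. \tag{2}$$

Its solutions decay hyperexponentially until they reach a small residual ball. Since (1) has no drift, a rescaling of time multiplies the rate and the inputs by the same factor. The room for improvement therefore lies in the rate obtained *per unit of amplitude*. We ask how this quantity depends on $n$.

By the ball–box theorem [4], [5], states of norm $r$ can be steered to zero along paths of length $O(r^{1/\nu})$, with a constant that depends on the system. Iterative steering methods for general systems were developed in [6], [7]. Economical ways of producing a single bracket were studied in [8], [9]. Producing the required brackets one after another gives a constant of order $n^{1-1/(2\nu)}$ for fixed $\nu$. We know of no earlier determination of the worst-case growth in $n$.

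We prove three results. First, every system satisfying the rank condition of [1] can be stabilized locally, without a residual ball, with an amplitude that grows at most as $n^{9/16}$ for fixed $\nu$ (Theorem 1). Second, for $\nu\ge5$ we give systems on which no control improves on $n^{9/16-3/\nu}$, even if the norm of the state only has to be halved (Theorem 2). Third, the design of [1] needs $n^{1-2/\nu}$ on some systems, however its dither signals are chosen (Theorem 3). For large $\nu$, the exponent can thus be lowered from about $1$ to $9/16$, and no further.

## II. Preliminaries

### A. Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $\|\cdot\|_\infty$ for the largest absolute entry of a vector or tensor, and $B_r(0)$ for the open Euclidean ball. The positive constants $C_\nu,c_\nu$ depend only on $\nu$ and may change from line to line.

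Let $[f,g]=\frac{\partial g}{\partial x}f-\frac{\partial f}{\partial x}g$, and let $f_y=\sum_ky_kf_k$ for $y\in\mathbb R^m$. For a tuple $\mathbf y=(y_1,\dots,y_\ell)$ of vectors in $\mathbb R^m$, put

$$f_{\mathbf y}=[f_{y_1},[f_{y_2},\dots,[f_{y_{\ell-1}},f_{y_\ell}]\dots]].$$

For a multi-index $I=(i_1,\dots,i_\ell)$, the field $f_I$ is the same bracket of $f_{i_1},\dots,f_{i_\ell}$.

**Definition 1** (see [1]). Let $t_j=j\varepsilon$. A *$\pi_\varepsilon$-solution* of (1) with feedback $h$ is a continuous curve that solves (1) with $u=h(t,x(t_j))$ on each interval $(t_j,t_{j+1})$.

**Definition 2.** Fix $\alpha\in(0,1]$. A feedback $h$ with sampling period $\varepsilon\le1/\lambda$ has *rate $\lambda$ on $B_r(0)$* if every $\pi_\varepsilon$-solution starting in this ball satisfies $\|x(t_j)\|\le v(t_j)$ for all $j$, where $v$ solves (2) with $v(0)=\|x(0)\|$. The *amplitude* of a feedback on $B_r(0)$ is

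$$U=\sup\{\|h(t,x)\|_\infty:\ t\ge0,\ \|x\|<r\}.$$

### B. Controllability Assumption

We use the rank condition of [1], with $\nu\ge2$.

**Assumption 1.** Nonempty sets $S_\ell\subseteq\{1,\dots,m\}^\ell$, $\ell=1,\dots,\nu$, with $n$ elements in total, are given. The matrix $\mathcal F(x)$ with columns $f_I(x)$, $I\in\bigcup_\ell S_\ell$, is invertible on $D$.

The scale of the state is fixed by the number $M_F=\|\mathcal F^{-1}(0)\|$.

### C. Control Functions

The feedback of [1] is a sum with one term for each column of $\mathcal F$:

$$u^\varepsilon(t,x)=\sum_I\psi_I(t,a_I(x)),\qquad a(x)=-\lambda\Big|\ln\frac{\|x\|}r\Big|^\alpha\mathcal F^{-1}(x)x. \tag{3}$$

We have absorbed the powers of $\varepsilon$ into the dither signals $\psi_I$. The following assumption is used only in Theorem 3.

**Assumption 2.** The $\psi_I$ are continuous, $\psi_I(t,0)=0$, and $\varepsilon\lambda\le1$. For some $\theta\in(0,1)$, all $I$, and all $|s|\le\lambda r/e$, the control $\psi_I(\cdot,s)$ steers the origin in time $\varepsilon$ to within $\theta\varepsilon|s|$ of $\varepsilon sf_I(0)$.

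For the systems of Section IV, the conditions on $\psi_I$ follow from properties P1)–P3) in [1] and the restrictions on $r,\lambda,\varepsilon$ under which [1, Theorem 1] is proved. The inequality $\varepsilon\lambda\le1$ says that the residual radius $r\exp(-(\varepsilon\lambda)^{-1/\alpha})$ of [1] is at most $r/e$.

Our controls instead let many brackets share the same motions. A *grid of order $\ell$* is a product $Y=Y_1\times\dots\times Y_\ell$ of finite lists of vectors in $[-1,1]^m$, with repetitions allowed. Its *size* and its *cost* are

$$|Y|=\prod_{j=1}^\ell|Y_j|,\qquad Q(Y)=\prod_{j=1}^\ell|Y_j|^{\ell-j}.$$

## III. Main Results

### A. Reduction to Grids

We first replace the brackets indexed by $S_\nu$ with a few grids of size about $n$. The proof uses Smolyak's sparse grids [10] in the Monte Carlo form of [11]. The residual is corrected with fresh samples, as in the golfing scheme of Gross [12].

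**Lemma 1.** *Let Assumption 1 hold, and let $\Lambda=C_\nu(\ln n)^{2\nu}$ with $C_\nu$ large enough. There are at most $\Lambda$ grids $Y$ of order $\nu$, each of size at most $\Lambda n$, and linear functionals $c_{\mathbf y}$ on $\mathbb R^n$, such that*

$$\sum_{I\in S_\nu}\xi_If_I(0)=\sum_Y\sum_{\mathbf y\in Y}c_{\mathbf y}(\xi)f_{\mathbf y}(0)\quad\text{for all }\xi\in\mathbb R^n,\qquad \sum_Y\sum_{\mathbf y\in Y}\|c_{\mathbf y}\|\le\Lambda\sqrt n. \tag{4}$$

*Proof.* Define the linear map $\mathcal A:(\mathbb R^m)^{\otimes\nu}\to\mathbb R^n$ by $\mathcal A(y_1\otimes\dots\otimes y_\nu)=f_{\mathbf y}(0)$. Let $\Pi$ be the orthogonal projector onto $V=(\ker\mathcal A)^\perp$. Then $\dim V\le n$ and $\mathcal A\Pi=\mathcal A$.

Let $y_1,\dots,y_\nu$ be independent and uniform on $\{\pm1\}^m$. Put $w(\mathbf y)=\Pi(y_1\otimes\dots\otimes y_\nu)$ and $G=ww^\top$. Then $\mathbb EG$ is the identity $\mathrm{Id}$ on $V$. Bonami's lemma [13, Ch. 9] states that $\mathbb EP^4\le9^\nu(\mathbb EP^2)^2$ for every polynomial $P$ of degree at most $\nu$ in independent uniform signs. Expanding $\|w\|^2$ in an orthonormal basis of $V$ and using the Cauchy–Schwarz inequality, we get

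$$\mathbb E\|Gz\|^2=\mathbb E\big[\langle z,w\rangle^2\|w\|^2\big]\le9^\nu n\|z\|^2,\qquad z\in V. \tag{5}$$

For each of the $\nu$ variables, draw its own infinite sequence of independent samples. Let $E^j_d$ denote averaging over the first $2^d$ samples of the $j$-th variable. Set

$$\Delta_0^j=E_0^j,\qquad \Delta^j_d=E^j_d-E^j_{d-1}\quad(d\ge1),\qquad \Delta_{\mathbf d}=\Delta^1_{d_1}\cdots\Delta^\nu_{d_\nu}.$$

Write $|\mathbf d|=\sum_jd_j$. Then $\Delta_{\mathbf d}$ is a sum over a grid of size $2^{|\mathbf d|}$, with weights $\pm2^{-|\mathbf d|}$.

For $d\ge1$ the weights of $\Delta^j_d$ sum to zero. Independence therefore gives $\mathbb E\|\Delta^j_dg\|^2\le2^{-d}\mathbb E\|g\|^2$ for every vector function $g$ of one variable, and this is trivial for $d=0$. Applying it to one variable at a time, we obtain

$$\mathbb E\|\Delta_{\mathbf d}Gz\|^2\le2^{-|\mathbf d|}\,\mathbb E\|Gz\|^2 .$$

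Hence $\sum_{\mathbf d}\Delta_{\mathbf d}Gz$ converges absolutely in $L^2$. Its partial sums over cubes are $E^1_d\cdots E^\nu_dGz$, so its sum is $z$ by the law of large numbers.

Put $H=\sum_{|\mathbf d|\le d_*}\Delta_{\mathbf d}G$. By (5), we can choose $d_*$ with $2^{d_*}\le\Lambda n$ so that

$$\big(\mathbb E\|z-Hz\|^2\big)^{1/2}\le3^\nu\sqrt n\,\|z\|\sum_{k>d_*}(k+1)^{\nu-1}2^{-k/2}\le\tfrac12\|z\|.$$

Take independent copies $H_1,H_2,\dots$ of $H$, and set $R_0=\mathrm{Id}$, $R_k=(\mathrm{Id}-H_k)R_{k-1}$. In the Frobenius norm, $\mathbb E\|R_k\|_{\rm Fr}^2\le4^{-k}n$. Let $k_*$ be the least integer with $4^{-k_*}n\le1/16$. We have

$$(\mathrm{Id}-R_{k_*})z=\sum_{k=1}^{k_*}H_kR_{k-1}z. \tag{6}$$

The right-hand side is a sum over at most $\Gamma=k_*(d_*+1)^\nu$ grids of the terms

$$\pm2^{-|\mathbf d|}\langle R_{k-1}^\top w(\mathbf y),z\rangle\,w(\mathbf y).$$

The samples of $H_k$ are independent of $R_{k-1}$, so $\mathbb E\|R_{k-1}^\top w\|^2=\mathbb E\|R_{k-1}\|_{\rm Fr}^2\le n$. Thus the norms of the coefficient functionals in (6) have expected sum at most $\Gamma\sqrt n$.

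By Markov's inequality, with probability at least $1/4$ this sum is at most $2\Gamma\sqrt n$ and $\|R_{k_*}\|\le1/2$. Fix such an outcome. With $\mathbf e_i$ the unit vectors of $\mathbb R^m$, substitute

$$z=(\mathrm{Id}-R_{k_*})^{-1}\Pi\sum_{I\in S_\nu}\xi_I\,\mathbf e_{i_1}\otimes\dots\otimes\mathbf e_{i_\nu}$$

into (6), and apply $\mathcal A$. Since $\|z\|\le2\|\xi\|$ and $4\Gamma\le\Lambda$, we obtain (4). ∎

### B. Reordering of Brackets

The cost of a grid can be as large as $|Y|^{\nu-1}$. We now lower it by means of the Jacobi identity. The proof combines Lazard elimination [14] with the densest-first rule known from scheduling and search on trees [15], [16].

**Lemma 2.** *Let $s_1,\dots,s_\nu\ge0$ have sum $1$. In the free Lie algebra, $[X_1,[X_2,\dots,X_\nu]]$ is a linear combination, with coefficients of modulus at most $2^\nu\nu!$, of the brackets $[X_{\sigma(1)},[X_{\sigma(2)},\dots,X_{\sigma(\nu)}]]$ whose permutations $\sigma$ satisfy*

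$$\sum_{j=1}^\nu(\nu-j)s_{\sigma(j)}\le\frac9{16}(\nu-1). \tag{7}$$

*Proof.* We maintain a partition of the letters into blocks, starting from singletons. Each block $J$ carries a bracket monomial $P_J$ in its letters and has weight $s_J=\sum_{i\in J}s_i$. The current expression is a bracket of the $P_J$, each occurring once.

Choose a block $J$ that maximizes $s_J/|J|$. It occurs in a subexpression $\pm[P_J,E]$. Since $[P_J,\cdot]$ is a derivation, $[P_J,E]$ is a sum of copies of $E$, each with one $P_{J'}$ replaced by $[P_J,P_{J'}]$. In each resulting term, merge $J$ with $J'$ and repeat. After $\nu-1$ merges we have a signed sum of at most $\nu!$ monomials. Fix one of them, say $P$, together with its sequence of merges.

At each step put $\tau=|J|/s_J$, where $J$ is the chosen block. Merging cannot increase the largest ratio $s_J/|J|$, so $\tau$ is nondecreasing. We claim that every current block $J'$ satisfies

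$$0\le|J'|-\tau s_{J'}\le1. \tag{8}$$

The left inequality follows from the choice of $J$. The right one holds for singletons. It survives a merge because $|J|-\tau s_J=0$, and it survives an increase of $\tau$.

Now fix a letter $i$. By antisymmetry, $P=\pm\operatorname{ad}_{E_1}\cdots\operatorname{ad}_{E_k}X_i$ for certain submonomials $E_1,\dots,E_k$. Use the identity

$$\operatorname{ad}_{[A,B]}=\operatorname{ad}_A\operatorname{ad}_B-\operatorname{ad}_B\operatorname{ad}_A$$

to expand $P$ into at most $2^\nu$ iterated brackets ending in $X_i$. In each of them, and for each merge $(J,J')$, one of the two blocks stands entirely to the right of the other. If $i\in J$, then $J$ is on the right.

The left-hand side of (7) is the sum, over all pairs of letters, of the weight of the left letter. Every pair is joined by exactly one merge. The merge $(J,J')$ contributes $|J|s_{J'}$ if $J$ is on the right, and $|J'|s_J$ otherwise. These two numbers equal $\kappa-\delta s_J/2$ and $\kappa+\delta s_J/2$, respectively, where

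$$\kappa=\tfrac12\big(|J|s_{J'}+|J'|s_J\big),\qquad\delta=|J'|-\tau s_{J'}\in[0,1].$$

The values $\kappa$ add up to $(\nu-1)/2$ over all merges. Consequently, for every bracket in the expansion, the left-hand side of (7) is at most

$$\Theta(i)=\frac{\nu-1}2+\sum_{\text{merges}}\delta s_J\Big(\frac12-\mathbf 1_{\{i\in J\}}\Big).$$

Since $s(\frac12-s)\le\frac1{16}$ for all $s$,

$$\sum_is_i\Theta(i)=\frac{\nu-1}2+\sum_{\text{merges}}\delta s_J\Big(\frac12-s_J\Big)\le\frac9{16}(\nu-1).$$

It remains to expand $P$ with a letter $i$ that minimizes $\Theta$. ∎

### C. Oscillating Controls for a Grid

**Lemma 3.** *Let $Y$ be a grid of order $\ell$, and let $c_{\mathbf y}$, $\mathbf y\in Y$, be linear functionals with $W=\sum\|c_{\mathbf y}\|>0$. There is a continuous function $\omega:[0,1]\times\mathbb R^n\to\mathbb R^m$, vanishing at $t=0$ and $t=1$, such that*

$$\|\omega(t,\xi)\|_\infty\le2^{\ell+2}\big(Q(Y)W\|\xi\|\big)^{1/\ell}.$$

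*As $\xi\to0$, the control $\omega(\cdot,\xi)$ steers $x$ to*

$$x+\sum_{\mathbf y\in Y}c_{\mathbf y}(\xi)f_{\mathbf y}(x)+O(\|\xi\|^{1+1/\ell}),$$

*uniformly for $x$ near the origin.*

*Proof.* By the *move* $y$ we mean the time-one flow of $f_y$, and its length is $\|y\|_\infty$. For $\xi\ne0$, put

$$\rho=(Q(Y)W\|\xi\|)^{1/\ell},\qquad N_j=|Y_1|\cdots|Y_j|.$$

Then $N_1\cdots N_{\ell-1}=Q(Y)$.

Let $P(y_1,\dots,y_{\ell-1})$ be the sequence of moves $\rho\,c_{\mathbf y}(\xi)y_\ell/(W\|\xi\|)$, $y_\ell\in Y_\ell$. For $j=\ell-1,\dots,1$, define $P(y_1,\dots,y_{j-1})$ by concatenating, over $y_j\in Y_j$, the sequences

$$\rho y_j/N_j,\qquad P(y_1,\dots,y_j),\qquad-\rho y_j/N_j,\qquad P(y_1,\dots,y_j)^{-1}.$$

The inverse of a sequence reverses its order and its signs.

We use the standard commutator formula [17]. Let $\Phi_\rho(x)=x+\rho^kg(x)+O(\rho^{k+1})$ be a smooth family of local diffeomorphisms. Apply the time-$\rho$ flow of $f$, then $\Phi_\rho$, and then their inverses in the same order. This sends $x$ to $x+\rho^{k+1}[f,g](x)+O(\rho^{k+2})$.

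Leading terms of equal order add under concatenation. By induction, the complete sequence therefore sends $x$ to

$$x+\frac{\rho^\ell}{Q(Y)W\|\xi\|}\sum_{\mathbf y\in Y}c_{\mathbf y}(\xi)f_{\mathbf y}(x)+O(\rho^{\ell+1}).$$

The remainder is uniform because all maps are smooth in $(\rho,x,\xi/\|\xi\|)$.

For $j<\ell$, there are $2^jN_j$ moves with length bound $\rho/N_j$. Each innermost move occurs $2^{\ell-1}$ times, up to sign, and has length bound $\rho\|c_{\mathbf y}\|/W$. These bounds add up to at most $2^{\ell+1}\rho$.

Divide $[0,1]$ in proportion to the nonzero bounds. This division does not depend on $\xi$. Perform each move by a triangular pulse on its subinterval, and set $\omega(t,0)=0$. The resulting control is continuous and bounded by $2^{\ell+2}\rho$. ∎

### D. Convergence Analysis

We apply these controls periodically, aiming at the origin in every period. The superlinear convergence of such an iteration goes back to Lafferriere and Sussmann [6]. The new part of the next theorem is the amplitude bound.

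**Theorem 1.** *Let Assumption 1 hold. There are $r_0,K>0$, depending on the system, with the following property. For every $\lambda>0$, there is a continuous feedback $h$ with period and sampling period $\varepsilon=\lambda^{-1}\ln(1+1/\nu)$ such that:*

1. *$\|h(t,x)\|_\infty\le C_\nu\lambda\,n^{9/16}(M_F\|x\|)^{1/\nu}$ for $\|x\|<r_0$;*
2. *$h$ has rate $\lambda$ on $B_r(0)$ for every $r\in(0,r_0]$ and every $\alpha\in(0,1]$;*
3. *the $\pi_\varepsilon$-solutions from $B_{r_0}(0)$ satisfy $\|x(t)\|\le K\|x(t_j)\|^{1/\nu}$ on $[t_j,t_{j+1}]$.*

*In particular, these solutions converge to the origin at least doubly exponentially.*

*Proof.* For each grid of Lemma 1 with $|Y|>1$, apply Lemma 2 with $s_j=\ln|Y_j|/\ln|Y|$. Substitute $X_j=f_{y_j}$ for every $\mathbf y\in Y$. This replaces $Y$ by grids $Y_{\sigma(1)}\times\dots\times Y_{\sigma(\nu)}$ of cost at most $|Y|^{9(\nu-1)/16}$. Hence the identity in (4) holds with at most $\nu!\Lambda$ grids, each having

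$$Q\le(\Lambda n)^{9(\nu-1)/16},\qquad W\le2^\nu\nu!\,\Lambda\sqrt n.$$

Put $\xi=-\mathcal F^{-1}(0)x$. In the second half of the period, run the controls of Lemma 3 for these grids one after another, rescaled to subintervals of equal length. Their amplitude is at most

$$\frac{C_\nu\Lambda^2}{\varepsilon}\,n^{\frac9{16}-\frac1{16\nu}}\|\xi\|^{1/\nu}\le\frac{C_\nu}\varepsilon\,n^{9/16}\|\xi\|^{1/\nu},$$

because $n^{1/(16\nu)}$ absorbs the powers of $\ln n$.

In the first half of the period, treat each $I\in S_\ell$ with $\ell<\nu$ in the same way. Use the one-point grid $(\mathbf e_{i_1},\dots,\mathbf e_{i_\ell})$ and the functional $\xi\mapsto\xi_I$. For $\|\xi\|\le1$, the amplitude is at most $C_\nu n\|\xi\|^{1/(\nu-1)}/\varepsilon$. This does not exceed $\|\xi\|^{1/\nu}/\varepsilon$ when $r_0$ is small. We have now defined $h$ and proved assertion 1.

Write $x_j=x(t_j)$. By Lemma 3, the state is $O(\|x_j\|)$ after the control of each grid. Evaluating the brackets at the origin therefore introduces an error $O(\|x_j\|^2)$. Using the identity in (4), we get

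$$x_{j+1}=x_j+\mathcal F(0)\xi+O(\|x_j\|^{1+1/\nu}).$$

The first two terms cancel, so $\|x_{j+1}\|\le K\|x_j\|^{1+1/\nu}$ for small $x_j$. The path traveled in one period has length $O(\|x_j\|^{1/\nu})$. For small $r_0$ it stays in a compact subset of $D$, and assertion 3 holds after increasing $K$. Changing $\lambda$ only rescales time, so $K$ and $r_0$ do not depend on $\lambda$.

Decrease $r_0$ so that $Kr_0^{1/\nu}\le1/e$, and let $r\le r_0$. Then $B_r(0)$ is invariant at the sampling instants. As long as $x_j\neq0$, the numbers $z_j=\ln(r/\|x_j\|)$ satisfy $z_{j+1}\ge(1+1/\nu)z_j+1$. Therefore

$$1+z_j\ge(1+1/\nu)^j(1+z_0)=e^{\lambda t_j}(1+z_0).$$

For the solution of (2), the function $z=\ln(r/v)$ satisfies $\dot z=\lambda z^\alpha\le\lambda(1+z)$. Hence $z(t_j)\le z_j$. If some $x_j$ vanishes, the solution stays at the origin. This proves assertion 2. Its case $\alpha=1$, together with assertion 3, gives double-exponential convergence. ∎

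## IV. Examples and Lower Bounds

### A. Star Systems

Fix positive integers $g,b,\mu$, and integers $d_1,\dots,d_g\ge b$ with sum $\nu-1$. Put $q=\mu^b$. We consider a system with $g$ *arms* and a *center* $Z$:

$$\begin{aligned}\dot A^j_k&=A^j_{k-1}\otimes u^j_k,\qquad A_0^j\equiv1,\quad1\le k\le d_j,\quad1\le j\le g,\\ \dot Z&=u_0\,A^1_{d_1}\otimes\dots\otimes A^g_{d_g}.\end{aligned} \tag{9}$$

The inputs $u^j_k$ belong to $\mathbb R^\mu$ for $k\le b$, and all other inputs are scalar. Thus $A^j_k\in\mathbb R^q$ for $k\ge b$, and $Z$ has $q^g$ entries.

We append an integrator for $u_0$ and for each component of $u^j_k$, $k\ge2$. We also append a chained system with two inputs of its own:

$$\dot\zeta_0=u',\qquad\dot\zeta_1=u'',\qquad\dot\zeta_\ell=\zeta_{\ell-1}u'\quad(2\le\ell\le\nu).$$

We call the result a *star system*. Its input vector fields are linearly independent everywhere, and

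$$q^g\le n\le5\nu q^g,\qquad m\le\nu\mu+2.$$

To check Assumption 1, fix an entry of $A^j_k$ with $k\ge2$. Start from the field of the corresponding component of $u^j_k$. Bracket it from the left, successively, with the fields of the corresponding components of $u^j_{k-1},\dots,u^j_1$. Each bracket only differentiates the coefficients of the current field, and the result is the constant unit vector of the chosen entry.

Likewise, starting from the field of $u_0$ and passing through all arms gives the unit vector of any entry of $Z$, as a bracket of length $\nu$. The chained system supplies $\pm\partial/\partial\zeta_\ell$ as a bracket of length $\ell$, for $2\le\ell\le\nu$.

Together with the input fields, these brackets form, in a suitable order, a triangular matrix $\mathcal F(x)$ with diagonal entries $\pm1$. It is diagonal whenever all components other than $Z$ vanish. Thus Assumption 1 holds on $\mathbb R^n$ with $M_F=1$. Because of the chained system, the degree of nonholonomy is exactly $\nu$ at every point.

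### B. Arbitrary Controls

The expression $s(\frac12-s)$ in Lemma 2 is largest at $s=1/4$, which suggests taking four equal arms. We use Warren's method for lower bounds in nonlinear approximation. His theorem [18, Theorem 3] states that $N$ real polynomials of degree at most $d$ in $P\le N$ variables take at most $(4edN/P)^P$ sign vectors in $\{\pm1\}^N$. The bound persists if zero is counted as positive, as one sees by adding a small positive constant to each polynomial.

**Theorem 2.** *Let $b\ge1$ be an integer and $\nu\ge4b+1$. There are star systems of arbitrarily large dimension $n$, with $m\le2\nu n^{1/(4b)}$, that have the following property. Every sphere centered at the origin contains a state $x^0$ such that each integrable control steering $x^0$ to a state of norm at most $\|x^0\|/2$ satisfies*

$$\int\|u(t)\|_\infty\,dt\ge c_\nu\,n^{\frac9{16}-\frac{3b}\nu}\|x^0\|^{1/\nu}. \tag{10}$$

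*Consequently, for all $r,\lambda>0$ and $\alpha\in(0,1]$, every feedback with rate $\lambda$ on $B_r(0)$ has amplitude*

$$U\ge c_\nu\lambda\,n^{\frac9{16}-\frac{3b}\nu}r^{1/\nu}. \tag{11}$$

*Proof.* Take $g=4$ and $d_j\ge\lfloor(\nu-1)/4\rfloor$. Put

$$p=\lfloor(\nu-1)/4\rfloor-b+1,\qquad\delta=2^{-21}\nu^{-3},\qquad N=q^4.$$

Then $p\ge1$ and $p\ge\nu/4-b$. Let $\mu$ be any positive multiple of $1/\delta$.

Consider a trajectory on $[0,T]$ whose components other than $Z$ start at zero, and let $L=\int_0^T\|u\|_\infty dt$. By (9), $\|A_k^j(t)\|_\infty\le L^k$.

*Step 1: decomposition of an arm.* For $i=1,2,3$, take nested partitions of $[0,T]$ into $M_i=\delta q^i$ intervals, on each of which $\int\|u\|_\infty dt=L/M_i$. Fix an arm and omit its index.

On an interval of the $i$-th partition with left endpoint $t'$, let $\hat A_i(t)$ be the value that $A_d(t)$ would take if $A_b$ were frozen from time $t'$ on. The inputs $u_{b+1},\dots,u_d$ are scalar, so

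$$\hat A_i(t)\in\operatorname{span}\{A_b(t'),\dots,A_d(t')\}.$$

Freezing changes $A_b$ by at most $L^b/M_i$ in the maximum norm. Each of the $d-b$ further integrations multiplies this bound by $L/M_i$. Hence

$$\|A_d(t)-\hat A_i(t)\|_\infty\le L^dM_i^{-p}.$$

Set $\hat A_0=0$, $\hat A_4=A_d$, $M_0=1$, and $B_i=\hat A_i-\hat A_{i-1}$. Then

$$A_d=B_1+B_2+B_3+B_4,\qquad\|B_i(t)\|_\infty\le2L^dM_{i-1}^{-p}. \tag{12}$$

On any interval of the $i$-th partition, each of $B_1,\dots,B_i$ stays in a fixed subspace of dimension at most $2\nu$.

*Step 2: decomposition of the center.* The increment $Z(T)-Z(0)$ is the sum of the $256$ tensors

$$\int_0^Tu_0\,B^1_{i_1}\otimes B^2_{i_2}\otimes B^3_{i_3}\otimes B^4_{i_4}\,dt,\qquad i_1,\dots,i_4\in\{1,2,3,4\}.$$

We assign each tensor to the first applicable case below. In cases (a)–(c), the assertion follows by expanding the indicated factors in bases of their subspaces, interval by interval.

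(a) *Some index equals $1$.* Viewed as a $q\times q^3$ matrix, the tensor has rank at most $2\nu M_1$. It is thus a product of two matrices with at most $4\nu\delta N$ entries in total.

(b) *Two indices are at most $2$.* Viewed as a $q^2\times q^2$ matrix, the tensor has rank at most $(2\nu)^2M_2$. It is thus a product of two matrices with at most $8\nu^2\delta N$ entries in total.

(c) *Three indices are at most $3$.* The tensor is a sum of $(2\nu)^3M_3$ tensor products of four vectors. These vectors have $32\nu^3\delta N$ entries in total.

(d) *Otherwise*, the indices in increasing order are at least $2,3,4,4$. By (12), every entry of the tensor has modulus at most

$$16L^\nu(M_1M_2M_3^2)^{-p}=16L^\nu(\delta^4q^9)^{-p}.$$

Cases (a)–(c) involve at most $256\cdot32\nu^3\delta N=N/256$ parameters. Thus there is a polynomial map $\Phi:\mathbb R^{N/256}\to\mathbb R^N$ of degree at most $4$, independent of the control and of $T$, such that

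$$Z(T)=Z(0)+\Phi(\eta)+R,\qquad\|R\|_\infty\le C_\nu L^\nu q^{-9p}, \tag{13}$$

for some parameter vector $\eta$.

*Step 3: choice of the initial state.* By Warren's theorem, $\Phi$ takes at most $(4096e)^{N/256}<e^{N/18}$ sign vectors. By Hoeffding's inequality, a uniformly random $\chi\in\{\pm1\}^N$ agrees with a given sign vector in fewer than $N/3$ places with probability at most $e^{-N/18}$. Hence some $\chi$ agrees with every sign vector of $\Phi$ in at least $N/3$ places.

For $\beta>0$, let $x^0$ have center $\beta\chi$ and all other components zero. Then $\|x^0\|=\beta\sqrt N$, and

$$\|\beta\chi+\Phi(\eta)\|\ge\beta\sqrt{N/3}\qquad\text{for every }\eta.$$

If $\|x(T)\|\le\|x^0\|/2$, it follows that $\|R\|_\infty\ge(1/\sqrt3-1/2)\beta$. By (13),

$$L^\nu\ge c_\nu q^{9p-2}\|x^0\|.$$

This gives (10), since $n\le5\nu q^4$ and

$$\frac{9p-2}{4\nu}\ge\frac9{16}-\frac{9b+2}{4\nu}\ge\frac9{16}-\frac{3b}\nu.$$

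Finally, take $\|x^0\|=r/e$. The solution of (2) then satisfies $v(t)\le e^{-\lambda t}v(0)$. Since $\varepsilon\le1/\lambda$, there is a sampling instant in $[1/\lambda,2/\lambda]$. A feedback with rate $\lambda$ has halved the norm by that instant, with $L\le2U/\lambda$. This proves (11). ∎

**Corollary 1.** *The number $9/16$ is the smallest exponent of $n$ with which Theorem 1 holds for all $\nu$.*

*Proof.* Given a smaller exponent, choose $\nu\ge5$ so that $9/16-3/\nu$ exceeds it. Apply Theorem 2 with $b=1$ and let $n\to\infty$. ∎

Taking $b$ large, and then $\nu$ large, shows that the exponent remains optimal among systems with $m\le n^\gamma$, for any fixed $\gamma>0$. Since (10) needs only one halving of the norm, it also applies to practical stabilization as in [1].

### C. One Dither Signal per Bracket

**Theorem 3.** *For each $\nu\ge3$, there are star systems of arbitrarily large dimension $n$, with the frame of Section IV-A, on which every feedback (3) satisfying Assumption 2 has amplitude*

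$$U\ge c_\nu\lambda\,n^{1-2/\nu}\big((1-\theta)r\big)^{1/\nu}$$

*on $B_r(0)$.*

*Proof.* Take $g=\nu-1$ arms of length $1$, with $b=1$ and $q$ even. The center has $N=q^{\nu-1}$ entries, and (9) has at most $\nu q$ scalar inputs. Below, $I$ ranges over the $N$ multi-indices of the center, and $k$ ranges over these inputs.

Put $s=\lambda r/(e\sqrt{N/2})$, let $u_{I,k}(t)$ be the $k$-th component of $\psi_I(t,s)$, and set $L_I=\int_0^\varepsilon\sum_k|u_{I,k}|\,dt$. Starting from the origin, this control changes each entry of $Z$ by at most $L_I^\nu$. Assumption 2 therefore gives $L_I^\nu\ge(1-\theta)\varepsilon s$. Summing the bounds on $L_I$ and averaging, we find $t$ and $k$ with

$$\sum_I|u_{I,k}(t)|\ge\frac N{\nu q\varepsilon}\big((1-\theta)\varepsilon s\big)^{1/\nu}. \tag{14}$$

Sort the numbers $u_{I,k}(t)$, and let $\Sigma_+$ and $\Sigma_-$ be the sums of the upper and lower halves. After changing all signs if necessary, the upper half is nonnegative. The positive numbers in the lower half then add up to at most $\Sigma_+$, so the left-hand side of (14) is at most $3\Sigma_++|\Sigma_-|$. Hence some set $J$ of $N/2$ multi-indices satisfies

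$$\Big|\sum_{I\in J}u_{I,k}(t)\Big|\ge\frac14\sum_I|u_{I,k}(t)|.$$

The state $x=-(s/\lambda)\sum_{I\in J}f_I(0)$ has norm $r/e$. At this state $a_I(x)=s$ for $I\in J$, and all other coefficients in (3) vanish. Thus $U$ is at least one quarter of the right-hand side of (14).

Since $\varepsilon\lambda\le1$, we have $(\varepsilon\lambda)^{1/\nu}/\varepsilon\ge\lambda$. Therefore

$$U\ge c_\nu\lambda\,N^{1-\frac1{\nu-1}-\frac1{2\nu}}\big((1-\theta)r\big)^{1/\nu}.$$

For $\nu\ge3$ the exponent of $N$ is at least $1-2/\nu$, and $n\le5\nu N$. ∎

For $\nu\ge5$, fixed $\theta$, and small $r$, the feedback of Theorem 1 therefore needs less amplitude than (3) on these systems by a factor of order at least $n^{7/16-2/\nu}$.

## V. Conclusion and Future Perspectives

For fixed $\nu\ge5$, the worst-case amplitude needed for local stabilization at a prescribed hyperexponential rate grows with the dimension with an exponent between $9/16-3/\nu$ and $9/16$. The same bounds hold for the local constant in the distance estimate $d(x,0)\le C(M_F\|x\|)^{1/\nu}$, with length measured by $\int\|u\|_\infty dt$. Indeed, the lengths traveled in successive periods of Theorem 1 are bounded by a geometric series, and (10) is a lower bound on length.

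These results describe large systems. Our constants $C_\nu$ grow rapidly with $\nu$, and the feedback uses the values at the origin of all brackets of length $\nu$. We claim no numerical advantage for small models such as the five-dimensional vehicle in [1]. Two questions remain open: the exact exponent for each fixed $\nu$, and the optimal growth when $m$ is fixed, so that $\nu$ must increase with $n$.
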